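# The Algebraic Degree of Real Quadratic Matrix Programming and Its Stabilization at the Strong Duality Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The algebraic degree of quadratic matrix programming is the number of complex critical points of a generic problem with an $n\times r$ matrix variable and $m$ equality constraints. Over the real domain we determine it for all $n$, $r$ and $m$. It is a polynomial of degree $m$ in $n$, and for fixed $n$ it is $O(m^{n(n+1)/2-1})$ uniformly in $r$. When $m$ does not exceed the number of real variables, we show that the degrees of orders $r$ and $r+1$ coincide exactly when $m\le r$ over the real domain, and exactly when $m\le 2r$ over the complex domain. These are the bounds in Beck's strong duality theorem. For generic real data, we apply the results to the Galois group of the optimal value and to the boundary of the convex image of a quadratic matrix mapping.

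**Keywords** Quadratic matrix functions · Algebraic degree · Semidefinite relaxation · Conormal varieties · Convexity of quadratic maps

## 1 Introduction

This paper is concerned with optimization problems built from *quadratic matrix (QM) functions* of order $r$,

$$f_i(Z)=\mathrm{Tr}(Z^*A_iZ)+2\Re\,\mathrm{Tr}(B_i^*Z)+c_i,\qquad Z\in\mathbb F^{n\times r},\tag{1}$$

where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $A_i=A_i^*$ and $c_i\in\mathbb R$. Put $\theta(\mathbb R)=1$ and $\theta(\mathbb C)=2$. Beck [1, 2] proved that a feasible quadratic matrix programming (QMP) problem

$$\min\{f_0(Z):f_1(Z)=\dots=f_m(Z)=0\}\tag{2}$$

has a tight semidefinite relaxation (SDR) and no duality gap, provided that $m\le\theta(\mathbb F)r$ and some $A_0+\sum\lambda_iA_i$ is positive definite. For real inequality constraints, Wang and Kılınç-Karzan [3] showed that in the same range the SDR also describes the convex hull of the epigraph.

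We ask how complicated the exact solution of (2) is, and whether the bound $\theta(\mathbb F)r$ can be read off the optimality equations, with no reference to positivity. The usual measure is the *algebraic degree*, the number of complex critical points for generic data. Three kinds of earlier results are relevant.

(i) *Quadratic programming.* Nie and Ranestad [4] showed that a generic real problem with $k$ variables and $m$ quadratic constraints has degree $2^m\binom km$. This settles the real case $r=1$. For $r>1$ it gives the upper bound $2^m\binom{nr}m$.

(ii) *Semidefinite programming.* The degree of a generic semidefinite program was introduced by Nie, Ranestad and Sturmfels [5] and computed in general by Graf von Bothmer and Ranestad [6]. Its polynomiality in the matrix size, for fixed corank, was proved in [7]. The SDR of (2) is not generic, because an entire $r\times r$ block of its variable is prescribed.

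(iii) *Linear optimization on varieties.* Maxim, Rodriguez, Wang and Wu [8] identified such counts, for an arbitrary affine variety, with bidegrees of its conormal variety. To our knowledge, these bidegrees have not been computed for QMP problems of general order.

Our main result is a formula for the degree over the real domain, valid for all $n,r,m$. It can be far below the bound in (i). For $n=2$ and $r=m=10$ the degree is $300$, while the bound is $189{,}190{,}144$.

In Sect. 2 we express the degree as an intersection number, following [5, 8]. In Sect. 3 we prove, over both domains, that the degree becomes independent of $r$ exactly at $\theta(\mathbb F)r\ge m$. Over the real domain, each increment counts critical points of the SDR whose rank is too large by one. The formula and its consequences for the growth of the degree are derived in Sect. 4. We do not obtain a formula over the complex domain. Two applications are given in Sect. 5, and two technical proofs are placed in the appendices.

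We use three known ideas: limits of conormal varieties are sums of conormal varieties [9], bidegrees can be computed on vector bundles over Grassmannians [6], and Schur $Q$-functions yield polynomiality [7]. The new steps are the comparison of consecutive orders and the determination of the limit that arises from QMP, with its multiplicities and classes.

**Notation** We write $\varphi(k)=k(k+1)/2$, and $\mathcal S^n$ for the complex symmetric $n\times n$ matrices. A property is *generic* if it holds outside a proper algebraic subset of the data. The coefficient of $x^k$ in $g$ is $[x^k]g$. Orthogonality in $\mathbb C^r$ refers to the bilinear form $u^Tv$, and a subspace $R$ is *isotropic* if $R\subseteq R^\perp$. Except in Sect. 3.2, we take $\mathbb F=\mathbb R$ and extend the real polynomials (1) to complex data and variables.

## 2 Review and Extension: Critical Points of QMP Problems

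We define the degree in Sect. 2.1. In Sect. 2.2 we give a criterion under which a special instance has the generic number of critical points.

### 2.1 The Algebraic Degree

Let $A(\lambda)=A_0+\sum_{i=1}^m\lambda_iA_i$, and define $B(\lambda)$ likewise. A *critical point* of (2) is a complex solution $(Z,\lambda)$ of

$$A(\lambda)Z+B(\lambda)=0,\qquad f_1(Z)=\dots=f_m(Z)=0.\tag{3}$$

It is *nondegenerate* if the Jacobian of (3) is nonsingular there. For a problem with inequalities, $m$ should be read as the number of active constraints.

**Lemma 2.1** *Generic instances have the same finite number $D(n,r,m)$ of critical points. These points are nondegenerate and satisfy $\det A(\lambda)\ne0$. No instance has more than $D(n,r,m)$ nondegenerate critical points, and $D(n,r,m)>0$ if and only if $m\le nr$.*

*Proof* System (3) determines $B_0,c_1,\dots,c_m$ from $(Z,\lambda)$ and the other data. Hence the set of all triples $(\text{data},Z,\lambda)$ is an affine space of the same dimension as the data space. Its projection to the data space has finite reduced generic fibers, which avoid the proper subvariety $\det A(\lambda)=0$.

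Nondegenerate points survive perturbation of the data, which gives the upper bound. For $m\le nr$, minimizing $\mathrm{Tr}(Z^TZ)$ with $m$ entries fixed produces such a point. For $m>nr$, generic constraints have no solution. □

### 2.2 The Degree as an Intersection Number

Let $V=\mathcal S^n\times\mathbb C^{n\times r}$ and $d=\dim V=\varphi(n)+nr$. For $p=(A,B)$ and $q=(X,Z)$ in $V$, put

$$\langle p,q\rangle=\mathrm{Tr}(AX)+2\mathrm{Tr}(B^TZ).$$

With $p_i=(A_i,B_i)$ we have $f_i(Z)=\langle p_i,(ZZ^T,Z)\rangle+c_i$. Let $\Gamma\subset V\times V\times\mathbb C$ be the closure of the set of $(p,q,t)$ with $t\ne0$ and

$$tX=ZZ^T,\qquad AZ+tB=0.\tag{4}$$

This variety is irreducible of dimension $d+1$, and it is homogeneous in $p$ and in $(q,t)$ separately. It therefore defines a variety $\mathbb P\Gamma\subset\mathbb P^{d-1}\times\mathbb P^d$ of dimension $d-1$. We denote the two hyperplane classes by $h$ and $\zeta$, and the fiber of $\Gamma$ over $t=0$ by $\Gamma_0$.

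Both $\Gamma$ and $t$ are invariant under the group $\mathcal G$ generated by the maps

$$\begin{aligned}(A,B,X,Z)&\mapsto(g^{-T}Ag^{-1},\ g^{-T}BO,\ gXg^T,\ gZO),\\ (A,B,X,Z)&\mapsto(A,\ B-AK,\ X+ZK^T+KZ^T+tKK^T,\ Z+tK),\end{aligned}\tag{5}$$

where $g$ is invertible, $O^TO=I_r$ and $K\in\mathbb C^{n\times r}$. At $t=0$ this group acts linearly on $q$. Let $\mathcal M\subset V\times V$ be given by

$$AZ=0,\qquad AX+BZ^T=0,\qquad Z^TB=B^TZ.\tag{6}$$

The last two equations follow from (4) when $t\neq0$, and the first is part of (4) at $t=0$. Thus $\Gamma_0\subseteq\mathcal M$.

The *conormal bundle* of an orbit consists of the pairs $(p,q)$ such that $q$ lies in the orbit and $p$ annihilates its tangent space at $q$. It is smooth of dimension $d$.

**Lemma 2.2**

(i) *The set $\mathcal M$ is the union of the conormal bundles of finitely many $\mathcal G$-orbits.*

(ii) *Let $1\le m<d$ and let $p_0,\dots,p_m$ be generic. There is no $(p,q)\in\mathcal M$ with $0\ne p\in\mathrm{span}(p_0,\dots,p_m)$, $q\ne0$ and $\langle p_i,q\rangle=0$ for $i=1,\dots,m$.*

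*Proof* (i) Differentiating the action on $q$ with respect to $K$, $g$ and $O$ gives the three conditions (6). Let $P=\mathrm{range}\,Z$, and let $\bar X$ be the image of $X$ in the symmetric square $S^2(\mathbb C^n/P)$. By Witt's theorem, the orbit of $Z$ is determined by the ranks of $Z$ and $ZZ^T$. For fixed $Z$, the choice of $K$ changes $X$ arbitrarily subject to fixing $\bar X$, and the stabilizer of $Z$ induces every automorphism of $\mathbb C^n/P$. The orbit of $q$ is therefore determined by the ranks of $Z$, $ZZ^T$ and $\bar X$.

(ii) On $\mathcal M$ we have $(AX)^2=-BZ^TAX=0$. Hence $\mathrm{Tr}(AX)=\mathrm{Tr}(BZ^T)=0$, and $\langle p,q\rangle=0$. For a pair as in the statement, it follows that one of the spaces $L=\mathrm{span}(p_1,\dots,p_m)$ and $L=\mathrm{span}(p_0,\dots,p_m)$ contains $p$ and annihilates $q$.

For fixed $(p,q)$, the $k$-dimensional spaces with this property form a family of dimension $(k-1)(d-k-1)=k(d-k)-(d-1)$. By (i), the pairs $([p],[q])$ form a family of dimension at most $d-2$. A generic $L$ has the property for none of them. □

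To an instance with independent $p_0,\dots,p_m$ we attach the product of linear spaces

$$\Pi=\mathbb P\,\mathrm{span}(p_0,\dots,p_m)\times\{[q:t]:\langle p_i,q\rangle+c_it=0,\ i=1,\dots,m\}.$$

**Lemma 2.3** *Let $1\le m<d$. Then $D(n,r,m)=\int_{\mathbb P\Gamma}h^{d-1-m}\zeta^m$. An instance with independent $p_0,\dots,p_m$ has exactly this many critical points if*

(a) *zero is a regular value of $(f_1,\dots,f_m)$;*

(b) *all its critical points are nondegenerate;*

(c) *$\Pi\cap\mathbb P\Gamma$ has no point with $t=0$.*

*Proof* By (c), we may normalize $t=1$ on $\Pi\cap\mathbb P\Gamma$. By (a), the coefficient of $p_0$ in $p$ is then nonzero, and we normalize it to one. The intersection is now described by (3), so it is transversal by (b). Its cardinality is therefore the stated intersection number. Generic instances satisfy (a)–(c) by Sard's theorem and Lemmas 2.1 and 2.2. □

## 3 Stabilization of the Degree in the Real and Complex Domains

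We compare orders $r$ and $r+1$ through the *padded problem*, obtained by appending a zero column to each $B_i$ and a new column $z$ to $Z$.

### 3.1 The Real Domain and the Semidefinite Relaxation

The SDR of [1, 2] has the variable

$$U=\begin{pmatrix}ZZ^T+Y&Z\\Z^T&I_r\end{pmatrix}\succeq0,$$

whose rank is $r+\mathrm{rank}\,Y$. Its feasibility and complementarity equations reduce to

$$A(\lambda)Z+B(\lambda)=0,\qquad A(\lambda)Y=0,\qquad f_i(Z)+\mathrm{Tr}(A_iY)=0,\quad i=1,\dots,m.\tag{7}$$

Let $E(n,r,m)$ be the number of complex solutions of (7) with $Y\in\mathcal S^n$ of rank one, for generic data.

**Theorem 3.1** (Increment of the Real Degree) *Let $1\le m\le nr$. Then*

$$D(n,r+1,m)=D(n,r,m)+2E(n,r,m),$$

*and $E(n,r,m)=0$ if and only if $m\le r$.*

*Proof* Take generic data of order $r$. The critical equations of the padded problem are (7) with $Y=zz^T$. We verify the conditions of Lemma 2.3 in order $r+1$.

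Condition (a) follows from Sard's theorem, since the $c_i$ are generic.

For (b), consider first $z\ne0$. There the expressions $A(\lambda)Z+B(\lambda)$, $A(\lambda)z$ and $f_i(Z)+z^TA_iz$ define a submersion with respect to $(A_0,B_0,c_1,\dots,c_m)$. Their common zeros are therefore nondegenerate for generic data. At $z=0$ the Jacobian is block diagonal. Its blocks are the Jacobian of (3) and $A(\lambda)$, and both are nonsingular by Lemma 2.1.

For (c), suppose that $\big((A,(B,0)),(X,(Z,z))\big)$ is an intersection point with $t=0$. Then $((A,B),(X,Z))$ satisfies (6) in order $r$, so Lemma 2.2(ii) gives $X=0$ and $Z=0$. By (4), $ZZ^T+zz^T=0$. Hence $z=0$ as well, which is impossible for a projective point.

The padded problem thus has $D(n,r+1,m)$ critical points. Those with $z=0$ are the critical points of order $r$. The others correspond two to one to the solutions counted by $E$. This proves the identity.

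A solution with $z\ne0$ satisfies $z^T(A(\lambda),B(\lambda))=0$. For each $[z]\in\mathbb P^{n-1}$, this imposes $n+r$ independent linear conditions on $V$. Hence

$$\{(A,B):\mathrm{rank}(A,B)<n\}\ \text{ is a cone of codimension at least } r+1.\tag{8}$$

If $m\le r$, the span of $p_0,\dots,p_m$ meets this cone only at zero, and so $E=0$.

If $r<m\le nr$, take $A_0=\mathrm{diag}(0,I_{n-1})$ and $B_0=0$. Require the first row of $(Z,z)$ to have squared length one. Require also that $m-1$ entries of $Z$, including its whole first row, vanish. At $Z=0$, $z=e_1$, $\lambda=0$, the constraint gradients are independent and the Hessian is positive definite on the real tangent space. This is a nondegenerate critical point of a padded problem. It survives perturbation of the data of order $r$, so $E>0$. □

Consequently, $D(n,r,m)$ has a common value $D_\infty(n,m)$ for all $r\ge m$, and it is strictly smaller for all $r<m$.

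### 3.2 The Complex Domain

For $\mathbb F=\mathbb C$ we treat $W=\bar Z$ and $C_i=\bar B_i$ as independent of $Z$ and $B_i$, and let $A_i$ range over $\mathbb C^{n\times n}$. Then

$$f_i=\mathrm{Tr}(W^TA_iZ)+\mathrm{Tr}(W^TB_i)+\mathrm{Tr}(C_i^TZ)+c_i,$$

and the stationarity equations are $A(\lambda)Z+B(\lambda)=0$ and $A(\lambda)^TW+C(\lambda)=0$. The original Hermitian data are Zariski dense in this data space. The proof of Lemma 2.1 defines a degree $D^{\mathbb C}(n,r,m)$, which is positive exactly for $m\le2nr$.

**Theorem 3.2** (Stabilization of the Complex Degree) *Let $1\le m\le2nr$. Then $D^{\mathbb C}(n,r+1,m)\ge D^{\mathbb C}(n,r,m)$, with equality if and only if $m\le2r$.*

*Proof* We first adapt Sect. 2.2. Take $p=(A,B,C)$ and $q=(X,Z,W)$, with $d=n^2+2nr$ and the pairing $\mathrm{Tr}(AX)+\mathrm{Tr}(W^TB)+\mathrm{Tr}(C^TZ)$. Equations (4) become $tX=ZW^T$, $AZ+tB=0$ and $A^TW+tC=0$. Equations (6) become

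$$AZ=0,\quad A^TW=0,\quad AX+BW^T=0,\quad XA+ZC^T=0,\quad W^TB=C^TZ.\tag{9}$$

These are the conormal equations for the group generated by

$$(X,Z,W)\mapsto(g_1Xg_2^T,\ g_1Zg_3,\ g_2Wg_3^{-T}),\qquad X\mapsto X+ZK_1^T+K_2W^T.$$

There are finitely many orbits. They are classified by the ranks of $Z$, $W$, $ZW^T$ and of the image of $X$ in $(\mathbb C^n/\mathrm{range}\,Z)\otimes(\mathbb C^n/\mathrm{range}\,W)$. Moreover, (9) gives $(AX)^2=0$ and hence $\langle p,q\rangle=0$. Lemmas 2.2 and 2.3 therefore hold with the same proofs.

Suppose that $m\le2r$. Let $\Omega$ be the cone of triples $(A,B,C)$ for which there are nonzero $u,v$ with

$$Au=0,\quad C^Tu=0,\quad A^Tv=0,\quad B^Tv=0.$$

Its codimension is at least $(2n-1+2r)-2(n-1)=2r+1$. Hence the span of generic $p_0,\dots,p_m$ meets $\Omega$ only at zero.

Pad the problem with columns $z,w$. At a critical point with $(z,w)\ne0$, the matrix $A(\lambda)$ is singular, and stationarity places $(A(\lambda),B(\lambda),C(\lambda))$ in $\Omega$. Thus all critical points have $z=w=0$, and conditions (a) and (b) follow as before.

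At an intersection point with $t=0$, Lemma 2.2(ii) gives $(X,Z,W)=0$. By symmetry we may assume that $z\ne0$. Then (9) gives $Az=0$ and $C^Tz=0$. Furthermore, the inequality

$$\mathrm{rank}\begin{pmatrix}A&\tilde B\\ tI_n&-\tilde Z\end{pmatrix}\le n$$

holds on the variety $\Gamma$ of order $r+1$, since it holds for $t\ne0$. Substituting $t=0$, $\tilde B=(B,0)$ and $\tilde Z=(0,z)$ gives $\mathrm{rank}(A,B)<n$. So $p\in\Omega$, a contradiction. Condition (c) holds, and the two degrees are equal.

Suppose now that $2r<m\le2nr$. Take $A_0=\mathrm{diag}(0,I_{n-1})$ and $B_0=C_0=0$, with the following constraints:

- $(ZW^T+zw^T)_{11}=1$;
- the first rows of $Z$ and $W$ vanish;
- $m-2r-1$ generic linear forms in the other rows of $Z$ and $W$ vanish.

On the slice $z_1=1$, the point $Z=W=0$, $z=w=e_1$ is a nondegenerate critical point. It persists when we pass to nearby generic padded data, and we do so.

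Every padded problem is invariant under $(z,w)\mapsto(\sigma z,w/\sigma)$. Its feasible set, where $z_1\ne0$, is thus parametrized by $\sigma\neq 0$ and a point $\xi$ of the slice. Add $\varepsilon(z_1+w_1)$ to the objective, which becomes $f_0(\xi)+\varepsilon(\sigma+w_1(\xi)/\sigma)$. Eliminating $\sigma$ leaves $f_0(\xi)\pm2\varepsilon\sqrt{w_1(\xi)}$. For small $\varepsilon\ne0$ we obtain two nondegenerate critical points, in addition to the $D^{\mathbb C}(n,r,m)$ points near $z=w=0$. The degree of order $r+1$ is therefore larger. □

## 4 A Formula for the Degree over the Real Domain

In Sect. 4.1 we split the degree according to the components of $\Gamma_0$. We evaluate their contributions in Sect. 4.2 and study their growth in Sect. 4.3.

### 4.1 Decomposition at Infinity

Let $a,b\ge0$ with $s=a+b\le n$ and $2a+b\le r$. Let $\mathcal C_{a,b}$ be the closure of the conormal bundle of the orbit

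$$ZZ^T=0,\qquad\mathrm{rank}\,Z=a,\qquad\mathrm{rank}\,\bar X=b.\tag{10}$$

We will need its fibers. Let $P=\mathrm{range}\,Z$, let $P'\supseteq P$ be the preimage of the range of $\bar X$, and let $R$ be the row space of $Z$, which is isotropic. A basis adapted to $P\subseteq P'$ splits $\mathbb C^n$ into blocks of sizes $a$, $b$ and $n-s$. In this basis $Z=(Z_1;0;0)$, the block $X_{22}$ is invertible, and $X_{23}$ and $X_{33}$ vanish.

The equation $AZ=0$ removes the first block column of $A$. The second block column of $AX+BZ^T=0$ then removes the second. Since $Z_1$ has full row rank, symmetry of $Z_1^TB_1$ forces the rows of $B_1$ into $R$. Hence (6) is equivalent to

$$AP'=0,\qquad B^TP\subseteq R,\qquad B^TP'\subseteq R^\perp,\tag{11}$$

$$Z_1^TB_1=B_1^TZ_1,\qquad A_{33}X_{31}+B_3Z_1^T=0.\tag{12}$$

Here and in the appendices, subscripts on $A,B,X,Z$ denote blocks.

For $0\le m\le d$, let $\delta_m(a,b)$ be the number of points of $\mathcal C_{a,b}$ for which $p$ lies in a generic affine subspace of dimension $m$ and $q$ lies in a generic affine subspace of codimension $m$. Put $\delta_m(a,b)=0$ for $m>d$.

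**Theorem 4.1** (Decomposition of the Degree) *The divisor of $t$ on $\Gamma$ is $\sum2^b\,\mathcal C_{a,b}$, where the sum is over $a+b\le n$ and $2a+b\le r$. Consequently, for every $m\ge1$,*

$$D(n,r,m)=\sum_{a+b\le n,\ 2a+b\le r}2^b\,\delta_m(a,b).\tag{13}$$

*Proof* On $\Gamma$ the matrix $\left(\begin{smallmatrix}X&Z\\Z^T&tI_r\end{smallmatrix}\right)$ has rank at most $r$. At $t=0$ its rank is $2\,\mathrm{rank}\,Z+\mathrm{rank}\,\bar X$, and $ZZ^T=0$. By Lemma 2.2(i), $\Gamma_0$ is contained in the union of the listed varieties. Appendix A shows that each of them occurs with multiplicity $2^b$.

For $m<d$, replace one factor $\zeta$ in Lemma 2.3 by the divisor of $t$. This gives (13), because $\delta_m(a,b)=\int_{\mathbb P\mathcal C_{a,b}}h^{d-1-m}\zeta^{m-1}$. For $m\ge d$ both sides vanish, since $m>nr$ and a generic $q$ violates $ZZ^T=0$. □

*Remark 4.1* The numbers $\delta_m(0,b)$ are the algebraic degrees of semidefinite programming [5] for $n\times n$ matrices of corank $b$. The terms with $a>0$ come from isotropic subspaces, and they are absent when $r=1$.

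### 4.2 The Explicit Formula

Fix $a,b$ and $s=a+b$. We use variables $x_1,\dots,x_s$ and $y_1,\dots,y_a$. Unless restricted further, the indices $i,j$ run over $1,\dots,s$ and the indices $k,l$ over $1,\dots,a$. Define the following power series in $h$:

$$G_{a,b}=\prod_{i\le a}\Big(1+\frac h{1-hx_i}\Big)^{n}\cdot\frac{\prod_{i<j\le a}(1-hx_i-hx_j)}{\prod_{a<i\le j}(1-hx_i-hx_j)\ \prod_{i\le a}\prod_j(1+h-hx_i+hx_j)},$$

$$H_{a,b}=\frac{\prod_{k\le l}(y_k+y_l)\ \prod_{k<l}(1+h-hy_k-hy_l)\ \prod_k\prod_{j>a}(1+x_j+y_k)}{\prod_k\prod_{i\le a}(1-hx_i-hy_k)}.$$

The coefficients of $H_{a,b}$ are symmetric polynomials in $y$, so they expand in Schur polynomials $s_\mu(y)$. Let $T_r$ be the operator, linear over $x$ and $h$, with

$$T_r\,s_\mu(y)=\begin{cases}s_\mu(1+x_1,\dots,1+x_a),&\mu_1\le r-a,\\0,&\text{otherwise.}\end{cases}$$

Finally, put $x^\rho=\prod_{i\le a}x_i^{a-i}\prod_{i>a}x_i^{s-i}$ and

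$$L_n(g)=[(x_1\cdots x_s)^{n-1}]\ \ g\,\prod_i(1+x_i)^n\prod_{i<j}\frac{x_j-x_i}{1+x_i+x_j}.$$

The series multiplying $g$ is antisymmetric, so $L_n=0$ when $s>n$.

**Theorem 4.2** (Algebraic Degree of Real QMP) *For all $n,r\ge1$,*

$$\sum_{m\ge0}D(n,r,m)\,h^m=\sum_{2a+b\le r}2^b\,h^{\varphi(a)+\varphi(a+b)}\,L_n\big(x^\rho\,G_{a,b}\,T_rH_{a,b}\big).\tag{14}$$

*Proof* Both constant terms equal one. Appendix B shows that, for $s\le n$, the term with index $(a,b)$ is $2^b\sum_m\delta_m(a,b)h^m$. The result now follows from (13). □

The term $(0,1)$ is $\sum_{m\ge1}2^m\binom nmh^m$, in agreement with [4] for $r=1$. The term $(1,0)$ is

$$\frac{2h^2}{1+h}\sum_{k=0}^{r-2}h^k\,[x^{n-1}]\frac{(1+x)^{n+k+1}(1+h-hx)^n}{(1-hx)^{n+k+1}}.$$

The term $(0,2)$ begins with $4\binom{n+1}3h^3+24\binom{n+1}4h^4$, and the term $(1,1)$ begins with $8\binom{n+2}4h^4$. No other term contributes for $1\le m\le4$. We obtain

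$$\begin{aligned}D_\infty(n,1)&=2n,\qquad D_\infty(n,2)=n(3n-1),\qquad D_\infty(n,3)=\tfrac13n(11n^2-9n+4),\\ D_\infty(n,4)&=16\tbinom n4+48\tbinom{n+1}4+26\tbinom{n+2}4+2\tbinom{n+3}4.\end{aligned}$$

The following values of $D(2,r,m)$ illustrate Theorem 3.1. Entries with $m\le r$ are in bold.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $r=1$ | **4** | 4 | 0 | 0 |
| $r=2$ | **4** | **10** | 12 | 6 |
| $r=3$ | **4** | **10** | **20** | 26 |
| $r\ge4$ | **4** | **10** | **20** | **36** |

### 4.3 Growth of the Degree

**Corollary 4.1**

(i) *For fixed $r,m\ge1$, the function $n\mapsto D(n,r,m)$, $n\geq1$, is a polynomial of degree $m$.*

(ii) *Fix $n$ and put $N=\varphi(n)$. For all large $m$, the number $D_\infty(n,m)=\max_rD(n,r,m)$ is a polynomial in $m$ with leading term $2^Nm^{N-1}/(N-1)!$.*

*Proof* (i) For $s\le n$, Appendix B identifies $L_n(g)$ with the integral of $g\prod_{i\le s,\ i\le j\le n}(1+x_i+x_j)$ over the variety of flags of dimensions $1,\dots,s$. Here $x_{s+1},\dots,x_n$ are the Chern roots of the dual of the last quotient. Put $u_i=x_i+\frac12$. The symmetrization formula for this integral gives

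$$L_n(u^\alpha)=2^s\sum_{w\in S_n/S_{n-s}}w\Big(\prod_{i\le s}u_i^{\alpha_i+1}\prod_{i\le s,\ i<j\le n}\frac{u_i+u_j}{u_i-u_j}\Big)\Big|_{u_1=\dots=u_n=1/2}.$$

This is zero if two exponents coincide. Otherwise it is, up to sign, the value of a Schur $Q$-function with $s$ parts and degree $|\alpha|+s$ [11, III.2 and III.8]. Expanding that function in power sums shows that its value is a polynomial in $n$ of degree at most $|\alpha|+s$. Like $L_n$, it vanishes for $n<s$.

The coefficient of $h^k$ in $x^\rho G_{a,b}T_rH_{a,b}$ is a polynomial in $(x,n)$ of total degree at most $\binom s2+\varphi(a)+k$. After applying $L_n$, its degree in $n$ is at most $\varphi(s)+\varphi(a)+k$. By (14), $D(n,r,m)$ has degree at most $m$. Equality holds because (13) gives $D(n,r,m)\ge2^m\binom nm$.

(ii) Let $r\to\infty$ in each coefficient of (14). Then $T_r$ becomes the substitution $y_k=1+x_k$, and $T_rH_{a,b}$ becomes

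$$\frac{\prod_{i\le a,\ i\le j}(2+x_i+x_j)}{\prod_{i\le j\le a}(1-h-hx_i-hx_j)}.$$

Regard each term as an integral over flags $P\subseteq P'$, as in Appendix B. There $G_{a,b}$ is a polynomial in $h$ with cohomology classes as coefficients. The displayed denominator is pulled back from a Grassmannian of dimension $a(n-a)$. The term is therefore rational in $h$, and its only possible finite pole is $h=1$, of order at most

$$\varphi(a)+a(n-a)=N-\varphi(n-a).$$

This is less than $N$ unless $a=n$. For $a=n$ the flag variety is a point, and the term is $2^Nh^{2N}/(1-h)^N$. Extracting coefficients proves the claim. □

For example, $D_\infty(1,m)=2$ for $m\ge1$, and $D_\infty(2,m)=4m^2-12m+20$ for $m\ge3$.

## 5 Applications to Optimal Values and Convex Images

Both applications rest on a geometric reading of the degree. Let $f=(f_0,\dots,f_m)$. For $\mu\in\mathbb P^m$ with $\sum\mu_iA_i$ nonsingular, put

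$$\psi(\mu)=f\Big(-\big(\textstyle\sum\mu_iA_i\big)^{-1}\sum\mu_iB_i\Big).$$

Let $\Sigma\subset\mathbb C^{m+1}$ be the closure of the image of $\psi$.

**Lemma 5.1** *For $1\le m\le nr$ and generic data, $\Sigma$ is an irreducible hypersurface of degree $D(n,r,m)$, and $\psi$ is birational onto it.*

*Proof* Irreducibility is clear. Composing $f$ with a generic affine automorphism $g$ of $\mathbb C^{m+1}$ gives another generic instance. By Lemma 2.1, its critical points correspond to the preimages under $\psi$ of the generic line $g^{-1}(\mathbb C\times\{0\})$. There are $D(n,r,m)>0$ of them, so $\Sigma$ is a hypersurface.

Stationarity gives $\mu^Td\psi=0$. Thus $\mu$ is the normal of $\Sigma$ at a general point $\psi(\mu)$, and is determined by that point. Hence $\psi$ is birational, and a generic line meets $\Sigma$ in $D(n,r,m)$ points. □

### 5.1 The Galois Group of the Optimal Value

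**Theorem 5.1** *Let $1\le m\le nr$. Suppose that the free entries of the real data are algebraically independent over $\mathbb Q$ and that the minimum in (2) is attained. Then the optimal value has degree $D=D(n,r,m)$ over the field generated by the data, and its minimal polynomial has Galois group $S_D$.*

*Proof* The constraint gradients are independent on the feasible set, so the optimal value is a critical value. The monic polynomial whose roots are the $D$ critical values has coefficients that are rational functions of the data over $\mathbb Q$.

By the proof of Lemma 5.1, these roots are distinct and parametrize a generic line section of $\Sigma$. For an irreducible plane curve of degree $D$, the monodromy group of the generic line section is $S_D$ [12, Chap. III, Sect. 1]. Apply this to a generic plane section of $\Sigma$, moving the line by varying $g$. The Galois group contains this monodromy group. □

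In particular, the optimal value is not expressible in radicals already for $n=r=m=2$, where $D=10$.

### 5.2 The Boundary of the Image of a QM Mapping

Beck [2, Theorem 3.4] proved that the image of at most $r+1$ real QM functions of order $r$ is closed and convex, provided that $n\ge2$ and the matrices $A_i$ have a positive definite linear combination.

**Theorem 5.2** *Let $n\ge2$ and $1\le m\le r$. Let $f_0,\dots,f_m$ be generic real QM functions whose matrices $A_i$ have a positive definite linear combination. Then the Zariski closure of the boundary of $f(\mathbb R^{n\times r})$ is an irreducible hypersurface of degree $D_\infty(n,m)$.*

*Proof* A boundary point $f(Z)$ has a supporting functional $\mu\ne0$, so $(\sum\mu_iA_i)Z+\sum\mu_iB_i=0$. By (8), $\sum\mu_iA_i$ is nonsingular, and so the point lies on $\Sigma$.

The image lies in a half-space, and it has nonempty interior because $m+1\le nr$ and the data are generic. Its boundary is therefore a semialgebraic set of dimension $m$, which is Zariski dense in $\Sigma$. Lemma 5.1 and Theorem 3.1 give the degree. □

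## Appendix A: The Multiplicities in Theorem 4.1

We intersect $\Gamma$ with a slice transversal to $\mathcal C_{a,b}$ and solve (4) on it.

*Normal form.* Take a general point $\xi$ of any component of $\mathcal C_{a,b}$. It lies on no other component of the varieties in Theorem 4.1, and its block $A_{33}$ is invertible. Choose coordinates on $\mathbb C^r$, in groups of sizes $a$, $r-2a$ and $a$, so that $R$ is spanned by the first group and

$$ZZ^T\ \text{ becomes }\ Z^+(Z^-)^T+Z^-(Z^+)^T+Z^0(Z^0)^T.$$

Split $B=(B^+,B^0,B^-)$ in the same way. Using (5), we may assume that at $\xi$

$$Z^+=(I_a;0;0),\quad Z^0=0,\quad Z^-=0,\quad X=\mathrm{diag}(0,I_b,0),\quad B_3=0.$$

Indeed, $K_3=A_{33}^{-1}B_3$ removes $B_3$, and then $X_{31}=0$ by (12). The blocks $K_1,K_2$ remove $X_{11},X_{21}$ without changing $B$.

By (11) and (12), the fiber of the conormal bundle over this $q$ has the free coordinates

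$$A_{33},\quad B_1^+=(B_1^+)^T,\quad B_2^+,\ B_3^+,\ B_2^0,\ B_3^0,\tag{15}$$

and its other blocks vanish. Since $b\le r-2a$ and $\xi$ is general, $S=B_2^0(B_2^0)^T$ has $b$ distinct nonzero eigenvalues.

*The slice.* Let $\pi:V\times V\to\mathbb C^d$ be the linear map that records

- the blocks (15), taking only the symmetric part of $B_1^+$;
- $Z^+$, $Z_1^0$ and the skew part of $Z_1^-$;
- all blocks of $X$ except $X_{33}$.

Consider a tangent vector $(\dot p,\dot q)$ to $\mathcal C_{a,b}$ at $\xi$ in the kernel of $\pi$. Linearizing $ZZ^T=0$ gives $\dot Z^-=0$. The two rank conditions in (10) then give $\dot Z_2^0=0$, $\dot Z_3^0=0$ and $\dot X_{33}=0$. Thus $\dot q=0$, and (15) gives $\dot p=0$.

So $\pi$ is a local coordinate system on $\mathcal C_{a,b}$. The required multiplicity is therefore the local degree at $(\xi,0)$ of the map $(\pi,t):\Gamma\to\mathbb C^{d+1}$. This degree counts, with multiplicity, the solutions of (4) with $\pi=\pi(\xi)$ that tend to $\xi$ as $t\to0$.

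*Solution on the slice.* Let $t\ne0$. The first block column of $tX=ZZ^T$ gives $Z^-=0$, and hence $B^-=0$. The other blocks read

$$Z_2^0(Z_2^0)^T=tI_b,\qquad Z_3^0(Z_2^0)^T=0,\qquad tX_{33}=Z_3^0(Z_3^0)^T.$$

The equation $AZ^+=-tB^+$ says that $B_1^+$ is symmetric and that $A_{j1}=-tB_j^+$ for $j=1,2,3$.

The third block row of $AZ^0=-tB^0$ is $A_{32}Z_2^0+A_{33}Z_3^0=0$. Multiplying it on the right by $(Z_2^0)^T$ gives $A_{32}=0$. Therefore $Z_3^0=0$ and $X_{33}=0$. The first block row gives $B_1^0=(B_2^+)^TZ_2^0$.

What remains is $A_{22}Z_2^0=-tB_2^0$ together with $Z_2^0(Z_2^0)^T=tI_b$. This pair is equivalent to

$$A_{22}^2=tS,\qquad Z_2^0=-tA_{22}^{-1}B_2^0.$$

The matrix $tS$ has exactly $2^b$ square roots. They are polynomials in $S$, hence symmetric. Each is a simple solution, because no two of its eigenvalues sum to zero and so $M\mapsto A_{22}M+MA_{22}$ is invertible. Both $A_{22}$ and $Z_2^0$ are $O(|t|^{1/2})$, so all these solutions tend to $\xi$. The multiplicity is $2^b$. □

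## Appendix B: Proof of Theorem 4.2

*A birational model.* Let $\mathcal B$ be the smooth projective variety of triples $(P,P',R)$, where $P\subseteq P'\subseteq\mathbb C^n$ have dimensions $a,s$ and $R\subset\mathbb C^r$ is isotropic of dimension $a$. Define three vector bundles on $\mathcal B$:

- $\mathcal E\subset V$ consists of the pairs $(A,B)$ satisfying (11);
- $\mathcal F\subset V$ consists of the pairs $(X,Z)$ with $X\in P\cdot\mathbb C^n+S^2P'$ and $Z\in P\otimes R$, where the dot is the symmetric product;
- $\mathcal N=\Lambda^2R\oplus\big((\mathbb C^n/P')^*\otimes P\big)$.

The expressions $(Z^TB-B^TZ,\ AX+BZ^T)$ define a bilinear map $\mathcal E\oplus\mathcal F\to\mathcal N$. Let $\widetilde{\mathcal C}$ be its zero scheme, given in local frames by (12).

Where $Z$ has rank $a$, the map is linear and surjective in $B$, so $\widetilde{\mathcal C}$ is smooth of the expected dimension there. Where in addition $X_{22}$ is invertible, $\widetilde{\mathcal C}$ maps isomorphically onto the conormal bundle of (10). The expected dimension is thus $d$.

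We claim that this open set is dense. Consider the locus where $\mathrm{rank}\,Z=a-\beta$, with $\beta\ge1$, and $A_{33}$ has corank $\alpha$. It has codimension $\beta^2+\varphi(\alpha)$ in $\mathcal E\oplus\mathcal F$. For fixed $Z_1$ and $A_{33}$, equations (12) are linear in $(B_1,X_{31},B_3)$, and their rank falls short of $\mathrm{rank}\,\mathcal N$ by $\binom\beta2+\alpha\beta$. The corresponding part of $\widetilde{\mathcal C}$ has dimension

$$d-\beta^2-\varphi(\alpha)+\tbinom\beta2+\alpha\beta=d-\tfrac12\big((\alpha-\beta)^2+\alpha+\beta\big)<d.$$

The block $X_{22}$ does not occur in (12), so its singular locus also has dimension less than $d$. Every component of $\widetilde{\mathcal C}$ has dimension at least $d$, and the claim follows.

*The class.* For a bundle $\mathcal U$ with Chern roots $u_i$, write $e_z(\mathcal U)=\prod(z+u_i)$. Complete each copy of $V$ to a projective space. The formula for the class of a zero scheme of the expected dimension [10, Sect. 14.1] gives

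$$\sum_m\delta_m(a,b)h^m\zeta^{d-m}=\int_{\mathcal B}e_h(V/\mathcal E)\,e_\zeta(V/\mathcal F)\,e_{h+\zeta}(\mathcal N).\tag{16}$$

In the Grothendieck group of $\mathcal B$,

$$\begin{aligned}V/\mathcal E&=\big(nP'^*-\Lambda^2P'^*\big)+P^*\otimes(\mathbb C^r/R)+(P'/P)^*\otimes R^*,\\ \mathcal F&=\big(nP-\Lambda^2P\big)+S^2(P'/P)+P\otimes R,\\ \mathcal N&=\Lambda^2R+\big(nP-P'^*\otimes P\big).\end{aligned}$$

Let $x_1,\dots,x_a$ be the Chern roots of $P^*$, let $x_{a+1},\dots,x_s$ be those of $(P'/P)^*$, and let $y_1,\dots,y_a$ be those of $R^*$. Set $\zeta=1$, so that $e_1(V/\mathcal F)=1/e_1(\mathcal F)$.

Multiply all Chern roots by $h$, compensate by the factor $h^{-\dim\mathcal B}$, and extract $h^{\mathrm{rank}(V/\mathcal E)}$ from the first factor of (16). Since

$$\mathrm{rank}(V/\mathcal E)=sn-\tbinom s2+a(r-a)+ab,\qquad\dim\mathcal B=s(n-s)+ab+a(r-a)-\varphi(a),$$

the resulting power of $h$ is $\varphi(s)+\varphi(a)$.

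The isotropic subspaces form the zero scheme of a section of $S^2R^*$ on the Grassmannian $\mathrm{Gr}(a,r)$, with class $\prod_{k\le l}(y_k+y_l)$. The right side of (16) is therefore

$$h^{\varphi(s)+\varphi(a)}\int_{\{P\subseteq P'\}}\frac{\prod_i(1+x_i)^n}{\prod_{i<j}(1+x_i+x_j)}\ G_{a,b}\int_{\mathrm{Gr}(a,r)}H_{a,b}\ e_1\big(P^*\otimes(\mathbb C^r/R)\big).$$

Here $G_{a,b}$ is the product of the rescaled class $e_{1+h}((\mathbb C^n/P')^*\otimes P)$ and rescaled inverse Chern classes. It is thus a polynomial in $h$ over the cohomology ring, as used in Corollary 4.1.

By the dual Cauchy identity and the duality of Schubert classes [10, Chap. 14], the inner integral sends $s_\mu(y)$ to $s_\mu(1+x_1,\dots,1+x_a)$ if $\mu_1\le r-a$, and to zero otherwise. It therefore equals $T_rH_{a,b}$.

For the outer integral, refine $P\subseteq P'$ to a flag of dimensions $1,\dots,s$ and insert $x^\rho$, which has integral one on each fiber. On this tower of projective bundles,

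$$\int g=[(x_1\cdots x_s)^{n-1}]\ g\prod_{i<j}(x_j-x_i)$$

(see [13]). The outer integral is thus $L_n(x^\rho G_{a,b}T_rH_{a,b})$, as required. □
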